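# A Fixed Neighborhood Whose Local Optima Are Within 2+ε of Optimal for the Metric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

Call two tours on $n$ cities neighbors if the cities can be listed so that at most $k$ edges of each tour leave any initial part of the list. This relation does not depend on the costs, and a cheapest neighbor can be found in time $n^{O(k)}$. We prove that for $0<\epsilon\le1$ and a suitable $k=O(\epsilon^{-3}\log^4 n)$, every local optimum of every symmetric instance satisfying the triangle inequality costs at most $2+\epsilon$ times a minimum spanning tree. Searching the whole neighborhood takes quasi-polynomial time, but for a tour above this bound an improving neighbor can be found in polynomial time. We also show that a constant guarantee requires $k=\Omega(\log n)$, and that any cost-independent neighborhood with a constant guarantee contains $2^{n^{\Omega(1)}}$ tours.

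---

PAPADIMITRIOU AND STEIGLITZ [17] exhibited instances of the traveling salesman problem (TSP) with arbitrarily expensive tours that can be improved only by replacing a constant fraction of their edges. Their examples violate the triangle inequality, and in their experiments a version that satisfied it proved much easier. They closed by asking which properties of the triangle inequality TSP favor local search, and whether some local search algorithm provably works well on it.

For the classical algorithms the answer has turned out to be negative. Chandra, Karloff, and Tovey [5] showed that, for fixed $k$, a local optimum of $k$-change search can cost $\Omega(n^{1/(2k)})$ times the optimum. Hougardy, Zaiser, and Zhong [14] found the exact ratio $\sqrt{n/2}$ for $k=2$. Zhong [18] proved the upper bound $O(n^{1/k})$ for fixed $k$, which is tight under the Erdős girth conjecture, and extended it to a parameterized Lin-Kernighan algorithm. The ratio is unbounded even in the plane [4], although for random points in the plane Cohen-Addad and Mathieu [8] obtained an approximation scheme by local search. Many exponentially large neighborhoods can be searched efficiently [3, 11], but we know of no constant bound on their local optima for general metrics. The purpose of this paper is to give a neighborhood that has such a bound.

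Throughout, $V$ is a set of $n\ge3$ cities. An instance is *metric* if its costs $c$ are symmetric and nonnegative and satisfy the triangle inequality. We write OPT and MST for the costs of an optimal tour and a minimum spanning tree, so that $\mathrm{MST}\le\mathrm{OPT}$. Logarithms are to base 2. A neighborhood structure is *fixed* if, like the $k$-change structure, it is defined without reference to the costs. Some such restriction is needed, since otherwise the tour of Christofides [6] could be declared a neighbor of every tour. Our subject is what local optimality alone can guarantee. We do not improve the ratios of the constructive algorithms in [6, 15].

In Section 1 we define fixed neighborhoods $W_k$ and show that they can be searched in time $n^{O(k)}$. In Sections 2 and 3 we prove the main result, Theorem 2: for a suitable $k=O(\epsilon^{-3}\log^4n)$, every local optimum of a metric instance costs at most $(2+\epsilon)\mathrm{MST}$. The proof rests on two facts.

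1. The edges of any tour can be partitioned into sets, each of which can be removed in one move. The parities of the degrees can be repaired in all these moves at a total cost that is a small fraction of the cost of the tour.

2. Connectivity can be restored in all these moves at a total cost of at most $2\,\mathrm{MST}$.

Hence, if the tour costs appreciably more than $2\,\mathrm{MST}$, one of the moves is an improvement. In Section 4 we construct metric instances that defeat every fixed neighborhood of size $2^{n^{o(1)}}$, and others that defeat $W_k$ when $k=o(\log n)$.

## 1. THE SWEEP NEIGHBORHOODS

Our graphs may have parallel edges, and $H+H'$ denotes the union with multiplicities added. A graph is *even* if all its degrees are even. An edge *leaves* a set $X$ if it has exactly one end in $X$, and lies *inside* $X$ if it has both. We let $\delta_H(X)$ be the number of edges of $H$ that leave $X$.

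*Definition 1.* An ordering of the cities has *width* at most $k$ for $H$ if $\delta_H(X)\le k$ for each of its prefixes $X$. A tour $T'$ is a *$k$-sweep* of a tour $T$ if some ordering has width at most $k$ for both $T$ and $T'$. The set of $k$-sweeps of $T$ is $W_k(T)$.

The ordering may depend on $T'$. Listing the cities along $T$ shows that every $k$-change is a $(k+2)$-sweep. A sweep can also replace almost all the edges, for example by cutting $T$ into a few paths and interleaving them. A related width of permutations was studied by Ahal and Rabinovich [1].

For polylogarithmic $k$, only a very small fraction of all tours are neighbors of a given one.

LEMMA 1. *For every tour $T$ on $n$ cities and every $k\ge1$, we have $|W_k(T)|\le(256k)^n$.*

*Proof.* Given $T'\in W_k(T)$ and an ordering as in Definition 1, give the $i$th city the color $\lceil i/k\rceil$. There are fewer than $n/k$ boundaries between colors, and each tour crosses each boundary at most $k$ times. So along either tour the absolute differences of successive colors sum to at most $n$.

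Read both tours from a fixed city. There are at most $n\,2^{n-1}\binom{2n-1}{n-1}\le16^n$ possibilities for each sequence of colors. The sequence for $T$ determines the coloring. The sequence for $T'$ then determines $T'$ up to the order within each color class, which leaves at most $k^n$ choices. ∎

Dynamic programming over decompositions of small width is a familiar tool for improving tours [9, 10]. Here the ordering is unknown, but there are few enough candidates for its prefixes that we can search over all of them.

THEOREM 1. *For arbitrary symmetric costs and $k\ge2$, a cheapest tour in $W_k(T)$ can be found with $n^{O(k)}$ arithmetic operations.*

*Proof.* A *state* consists of a set $X$ with $\delta_T(X)\le k$, a set $D$ of at most $k$ edges leaving $X$, and a pairing of $D$. The set $D$ represents the edges of the new tour that leave $X$, and each pair represents the two ends of a path through $X$. The edges of $T$ leaving $X$ determine $X$ up to complementation, so there are $n^{O(k)}$ states.

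A transition chooses a city $v\notin X$ incident with at most two edges of $D$. It adds distinct edges from $v$ to cities outside $X\cup\{v\}$ until $v$ has exactly two, and it pays for the added edges. Thus $v$ starts a path, extends a path, or joins two path ends, and the state is updated accordingly. We allow $v$ to join the two ends of the same path only if $X\cup\{v\}=V$.

A sequence of transitions from $X=\emptyset$ to $X=V$ gives each city degree two and closes exactly one cycle. It therefore produces a $k$-sweep of $T$. Conversely, every $k$-sweep is produced by following its ordering. A shortest path computation on the states completes the proof. ∎

## 2. CUTTING A TOUR INTO NARROW SETS

Fix a metric instance, a tour $T$ with $c(T)>0$, and a minimum spanning tree $S$. Let $G=T+S$.

A *hierarchy* is a sequence $P_0,\dots,P_h$ of partitions of $V$, each refining the next, where $P_0$ consists of singletons and $P_h=\{V\}$. The members of $P_i$ are the *cells of level $i$*. A set occurring at several levels counts as a different cell at each. The *children* of a cell of level $i$ are the cells of level $i-1$ contained in it. The *level* $\lambda(e)$ of an edge is the least $i$ such that $e$ lies inside a cell of level $i$. Put $\tau(e)=2^{\lambda(e)}$, and extend $\tau$ to graphs by summation.

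We use the theorem of Fakcharoenphol, Rao, and Talwar [12] in its deterministic form:

*Let $d$ be a metric on $V$ in which distances between distinct points lie in $[2,\Delta]$, and let $G$ be a graph on $V$. In polynomial time one can find a hierarchy with $h=O(\log\Delta)$ such that each cell of level $i$ has diameter at most $2^i$ and $\tau(G)\le O(\log n)\,d(G)$.*

Scale the costs so that $c(T)=n$, and apply this theorem with $d(u,v)=c(u,v)+2$ for $u\ne v$. We may take $\Delta=n+2$, and $d(G)\le6n$. The resulting hierarchy has $h=O(\log n)$ and satisfies

$$c(e)\le\tau(e)\ \text{ for every pair of cities } e,\qquad \tau(G)\le\alpha\,c(T),\tag{1}$$

where $\alpha=O(\log n)$. If $m_i$ is the number of edges of $G$ of level at least $i$, then

$$\sum_{i=1}^h2^im_i\le2\tau(G).\tag{2}$$

Let $L$ be a positive integer, to be chosen later, and put

$$K=L^2,\qquad g=2\lceil\log n\rceil,\qquad M=g(L+1).$$

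The *load* of a cell $U$ of level $i\ge1$ in a graph $H$ is the number of edges of $H$ that have level at least $i$ and at least one end in $U$. These are exactly the edges that leave some child of $U$. We call $U$ *thick* if its load in $G$ exceeds $K$. Cells of level 0 are not thick. An edge contributes to at most two loads at each level, so the number $n_i$ of thick cells of level $i$ satisfies

$$n_i\le2m_i/K.\tag{3}$$

*Definition 2.* A set $F\subseteq T$ is *narrow at level $i$* if

(a) at most $M$ edges of $F$ have level greater than $i$;

(b) the ends of the edges of $F$ lie in at most $M$ cells of level $i$; and

(c) no edge of $F$ lies inside a thick cell of level at most $i$.

It is *narrow* if this holds for some $i$ with $0\le i\le h$.

A narrow set may contain very many edges, of very different lengths. We shall see in Section 3 that it can nevertheless be removed in one sweep. The following lemma is the heart of the argument.

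LEMMA 2. *In polynomial time one can partition $T$ into nonempty narrow sets $F_1,\dots,F_r$ and find graphs $C_1,\dots,C_r$ such that each $F_j+C_j$ is even and*

$$\sum_j\tau(C_j)\le40\,\tau(G)/L.$$

The proof removes short cycles repeatedly, as in the short cycle decompositions of Chu et al. [7]. Zhong [18] used short cycles among clusters of cities to find improving $k$-changes, treating one class of edge lengths at a time. We form cycles from whole portions of the tour and pass what remains on to the next level. In this way each edge is used in only one set, and the spanning tree will be charged once instead of once per level.

*Proof.* We need a standard fact: a graph with $t$ vertices, $1\le t\le n$, and at least $2t$ edges has a cycle of length at most $g$. Here loops and pairs of parallel edges count as cycles. Indeed, repeatedly deleting vertices of degree at most two leaves a nonempty graph of minimum degree at least three. If it had no such cycle, a breadth-first search to depth $g/2$ would reach more than $n$ vertices.

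We construct even graphs $E_0=T,E_1,\dots,E_h$. Each consists of the edges of $T$ not yet assigned to a set, together with auxiliary edges called *links*. We maintain two properties:

(i) every link of $E_i$ has level at most $i$;

(ii) no edge of $T$ in $E_i$ lies inside a thick cell of level at most $i$.

Along the way we set aside even graphs called *groups*. In stage $i$, call an edge of $E_{i-1}$ a *hop* if its level is at least $i$. By (i) all hops belong to $T$, so there are at most $m_i$ of them. The stage has five steps, in which "thick cell" always means a thick cell of level $i$.

1. Decompose $E_{i-1}$ into closed trails. Remove each one that has at most $L$ hops, and make it a group.

2. Cut each remaining closed trail, say with $q>L$ hops, into $\lceil q/L\rceil\le2q/L$ trails with at most $L$ hops each. Whenever such a trail has an edge inside a thick cell, call its portion between its first and last visits to thick cells a *piece*. There are at most $2m_i/L$ pieces.

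3. Form an auxiliary graph whose vertices are the thick cells. Each piece is an edge joining the cells that contain its two ends. Remove cycles of length at most $g$ from the auxiliary graph as long as possible. At most $2n_i$ pieces are left over.

4. Replace each leftover piece by its maximal nonempty subtrails that stay within a single thick cell. These are separated by hops, so there are at most $L+1$ of them. Regard each as a piece that forms an auxiliary cycle of length one. The other edges of the leftover piece simply stay in the current graph.

5. For each auxiliary cycle from step 3 or 4, join the end of each piece to the beginning of the next by a new link, omitted if the two cities coincide. The resulting closed walk is a group. Delete its pieces from the current graph, and insert a second copy of each of its new links.

Call the result $E_i$. The edges deleted and inserted in step 5 together form closed walks, so $E_i$ is even. Each new link lies inside a cell of level $i$, which gives (i). Every edge that survives step 1 and lies inside a thick cell belongs to a piece, both before and after step 4, and is therefore deleted. This gives (ii). After stage $h$, make $E_h$ a final group.

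Discard the groups that contain no edge of $T$. In the $j$th remaining group, let $F_j$ consist of the edges of $T$ and $C_j$ of the links. The sets $F_j$ partition $T$, and each $F_j+C_j$ is even.

A group formed in stage $i$ is a closed walk with at most $gL$ hops and at most $g$ new links. All its other edges have level at most $i-1$. It therefore visits at most $M$ cells of level $i-1$. By property (ii) of $E_{i-1}$, its set $F_j$ is narrow at level $i-1$. The set from the final group is narrow at level $h$, again by (ii).

It remains to bound the links. By (3), the number of pieces used in step 5 of stage $i$ is at most

$$\frac{2m_i}{L}+2n_i(L+1)\le\frac{2m_i}{L}+\frac{4m_i(L+1)}{L^2}\le\frac{10m_i}{L}.$$

Each piece gives rise to at most two copies of a link with $\tau\le2^i$, and each copy ends up in exactly one group. By (2),

$$\sum_j\tau(C_j)\le\frac{20}{L}\sum_i2^im_i\le\frac{40\,\tau(G)}{L}.$$

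Only $O(nh)$ links are created, so the construction takes polynomial time. ∎

## 3. THE QUALITY OF LOCAL OPTIMA

We turn each set $F_j$ of Lemma 2 into a tour $T_j$, as follows.

1. Construct a perfect matching $J_j$ on the cities that have odd degree in $F_j$. Work upward through the hierarchy, and in each cell pair the unmatched odd cities until at most one is left.

2. Scan the edges of $S$ in order of increasing cost, and add to $T-F_j$ each one that joins two different components of the current graph. Isolated cities count as components. Let $A_j$ be the set of added edges. It forms a tree on the components of $T-F_j$.

3. The graph $H_j=(T-F_j)+J_j+A_j+A_j$ is connected and even. Follow an Euler circuit of it and skip repeated cities, obtaining $T_j$.

The edges of $T_j$ replace edge-disjoint trails of $H_j$ with the same ends. Hence

$$c(T_j)\le c(H_j),\qquad\delta_{T_j}(X)\le\delta_{H_j}(X)\ \text{ for all }X\subseteq V.\tag{4}$$

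At most one edge of $J_j$ leaves any cell $U$. Also, $J_j$, $F_j$, and $C_j$ have the same cities of odd degree, so the numbers of their edges leaving $U$ have the same parity. Therefore

$$\delta_{J_j}(U)\le\min\{\delta_{F_j}(U),\,\delta_{C_j}(U)\}\quad\text{for every cell }U.\tag{5}$$

We first add up the gains of the $r$ moves. The bound on the sets $A_j$ below also follows from the basis partition theorem of Greene and Magnanti [13], but we prove it directly.

LEMMA 3. $\displaystyle\sum_{j=1}^r\bigl(c(T)-c(T_j)\bigr)\ge(1-40\alpha/L)\,c(T)-2\,c(S).$

*Proof.* By (4), $c(T)-c(T_j)\ge c(F_j)-c(J_j)-2c(A_j)$. The terms $c(F_j)$ sum to $c(T)$.

Give weight 1 to the cells of level 0, and weight $2^{i-1}$ to those of level $i\ge1$. An edge $e$ leaves exactly two cells at each level below $\lambda(e)$, and their weights sum to $\tau(e)$. Thus (5) implies $\tau(J_j)\le\tau(C_j)$. By (1) and Lemma 2,

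$$\sum_jc(J_j)\le(40\alpha/L)\,c(T).$$

It remains to show that $\sum_jc(A_j)\le c(S)$. For $\theta\ge0$, let $S_\theta$ consist of the edges of $S$ of cost at most $\theta$. Let $\kappa_\theta(F)$ be the number of components of $(T-F)+S_\theta$, minus one. By construction, $A_j$ has exactly $\kappa_\theta(F_j)$ edges of cost greater than $\theta$. Likewise $S$ has exactly $\kappa_\theta(T)$ such edges.

Delete $F_1,\dots,F_r$ in turn from the connected graph $T+S_\theta$, one edge at a time. A bridge of a graph is a bridge of every subgraph that contains it. So the deletion of $F_j$ creates at least as many new components as it would if it came first, namely $\kappa_\theta(F_j)$. Hence $\sum_j\kappa_\theta(F_j)\le\kappa_\theta(T)$. Integration over $\theta$ finishes the proof. ∎

Next we verify that the moves are sweeps.

LEMMA 4. *Each $T_j$ belongs to $W_k(T)$ whenever $k\ge18K(M+h)$.*

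*Proof.* Write $F,J,A$ for $F_j,J_j,A_j$, and let $Z=T+J+A$. By (4), it suffices to find an ordering of width at most $9K(M+h)$ for $Z$.

Let $F$ be narrow at level $i$. Call a cell *open* if its level is at most $i$ and some edge of $F$ lies inside it. The parent of an open cell of level less than $i$ is open. Call the open cells of level $i$ *roots*. By (b), there are at most $M$ roots.

By (c), an open cell $U$ has load at most $K$ in $G$, and hence in $T+A$. By (5), its load in $J$ is at most the sum of $\delta_F$ over its children, which is at most $2K$. So every open cell has load at most $3K$ in $Z$.

The *blocks* are the non-open children of open cells, together with the set $B_0$ of cities outside all roots. They partition $V$. List the cities so that every block and every open cell is consecutive. Within a block, list them in the order in which $T$ visits them from some fixed starting city.

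Let $X$ be a prefix, let $v$ be its last city, and let $B$ be the block containing $v$. An edge that leaves $X$ either joins two different blocks or lies inside $B$.

Consider an edge of the first kind. If it leaves a root, it contributes to the load of that root. Otherwise it lies inside a root. Let $U$ be the cell of lowest level that contains both its ends. Then $U$ is open, since otherwise it would be contained in a block, and the edge contributes to the load of $U$. Since $U$ is consecutive and meets both $X$ and its complement, it contains $v$. At most $h$ open cells contain $v$. So $Z$ has at most $3K(M+h)$ edges of the first kind.

For the second kind, let $b$ be the number of edges of $T$ that either leave $B$, or belong to $F$ and lie inside $B$. If $B\ne B_0$, then no edge of $F$ lies inside $B$, and the edges leaving $B$ contribute to the load of its parent. Thus $b\le K$. If $B=B_0$, then every edge leaving $B$ leaves a root, and every edge of $F$ inside $B$ has level greater than $i$. Thus $b\le MK+M$ by (a). In both cases $b\le2MK$.

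Each city of $B$ with odd degree in $F$ is an end of one of these $b$ edges, so $J$ has at most $b$ edges inside $B$. Deleting the $b$ edges from $T$ leaves at most $\max\{1,b\}$ components. Those contained in $B$ cover $B$ and use no edge of $F$. Hence at most $\max\{1,b\}$ components of $T-F$ meet $B$. Since $A$ is a tree on the components of $T-F$, it has at most $b$ edges inside $B$. Finally, because of the order chosen within $B$, at most two edges of $T$ inside $B$ leave $X$.

Altogether, $\delta_Z(X)\le3K(M+h)+4MK+2\le9K(M+h)$. ∎

THEOREM 2. *There is an absolute constant $\beta$ with the following property. Let $0<\epsilon\le1$ and $k\ge\beta\epsilon^{-3}\log^4n$. In every metric instance on $n$ cities, every tour $T$ that is locally optimal with respect to $W_k$ satisfies*

$$c(T)\le(2+\epsilon)\,\mathrm{MST}\le(2+\epsilon)\,\mathrm{OPT}.$$

*Moreover, given a tour $T$ with $c(T)>(2+\epsilon)\mathrm{MST}$, one can find in polynomial time a tour $T'\in W_k(T)$ with*

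$$c(T)-c(T')\ge\frac{c(T)-(2+\epsilon)\,\mathrm{MST}}{2n}.\tag{6}$$

*Proof.* It suffices to prove the second assertion. Choose $L=\lceil160\alpha/\epsilon\rceil$. Then

$$18K(M+h)=O(L^3\log n)=O(\epsilon^{-3}\log^4n).$$

For a suitable $\beta$, Lemma 4 therefore places every $T_j$ in $W_k(T)$. Since $(1-\epsilon/4)(2+\epsilon)\ge2$, Lemma 3 gives

$$\sum_j\bigl(c(T)-c(T_j)\bigr)\ge(1-\epsilon/4)\,c(T)-2\,\mathrm{MST}\ge(1-\epsilon/4)\bigl(c(T)-(2+\epsilon)\mathrm{MST}\bigr).$$

There are at most $n$ terms, so the cheapest $T_j$ satisfies (6). All the $T_j$ are constructed in polynomial time. ∎

COROLLARY 1. *Let $0<\epsilon\le1$ and $k\ge8\beta\epsilon^{-3}\log^4n$. From any starting tour of a metric instance, repeatedly moving to a cheapest tour in $W_k$ reaches cost at most $(2+\epsilon)\mathrm{MST}$ within $\lceil2n\ln(2n/\epsilon)\rceil$ moves. A sequence of improving $k$-sweeps with the same bounds on its length and final cost can be computed in polynomial time.*

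*Proof.* Every edge costs at most MST, so the starting tour costs at most $n\,\mathrm{MST}$. Apply (6) with $\epsilon/2$ in place of $\epsilon$. As long as the excess of the cost over $(2+\epsilon/2)\mathrm{MST}$ is positive, each move multiplies it by at most $1-1/(2n)$. This holds both for the cheapest neighbor and for the neighbor constructed in Theorem 2. After the stated number of moves, the excess is at most $(\epsilon/2)\mathrm{MST}$. ∎

The first of these algorithms uses neither the spanning tree nor the hierarchy, which enter only into its analysis. As a bound relative to MST, the constant 2 cannot be lowered, since $\mathrm{OPT}=2\,\mathrm{MST}$ for cities on a line.

The triangle inequality is essential. Papadimitriou and Steiglitz [16] showed that it is NP-complete to decide whether a graph with a given hamiltonian path has a hamiltonian circuit. Give cost 1 to the edges of such a graph and a very large cost to all other pairs, and close the path to a tour. A constant bound on local optima would let one search of its neighborhood decide the question. By Theorem 1, such a bound for general costs and polylogarithmic $k$ would put NP in quasi-polynomial time.

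## 4. DIFFICULT INSTANCES FOR SMALLER NEIGHBORHOODS

The neighborhoods of Theorem 2 are too large to be searched by enumeration. We now show that this is true of every fixed neighborhood with a constant guarantee. We begin with a tour that covers the same ground at many scales, an idea used for $k$-change search in the plane in [4, 5].

Let $q$ be an odd positive integer, let $t$ be a positive integer, and put $R=4qt$.

1. Form a graph $\Gamma$ on the points $0,1,\dots,R^q$. For $0\le j\le q$, its edges of *layer* $j$ join consecutive multiples of $R^j$ and have length $w=(2q-j)R^j$. Let $d$ be the shortest path distance in $\Gamma$.

2. Create a city $(j,x)$ for every $0\le j\le q$ and every multiple $x$ of $R^j$ in $[0,R^q]$. The cost between distinct cities $(j,x)$ and $(j',x')$ is $d(x,x')+1$.

3. Let $T_0$ be the tour that traverses layer 0 from left to right, layer 1 from right to left, and so on.

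The number $m$ of cities satisfies $3\le m\le3R^q$. Since $q|x-x'|\le d(x,x')\le2q|x-x'|$, we have

$$q^2R^q\le c(T_0)\le7q^2R^q.$$

Visiting the cities in order of position shows that $\mathrm{OPT}\le7qR^q$. Hence $c(T_0)\ge(q/7)\,\mathrm{OPT}$.

LEMMA 5. *If a connected even graph $H$ spans these cities and contains all but at most $t$ edges of $T_0$, then $c(H)\ge c(T_0)$.*

*Proof.* The graph $H$ has at least $m$ edges, so it suffices to prove the inequality for $d$. Write $H=(T_0-F)+H'$ with $|F|\le t$. Then $H'$ and $F$ have the same cities of odd degree.

Regard $F$ as a set of edges of $\Gamma$, ignoring its edges between layers, for which $d=0$. Replace each edge of $H'$ by a shortest path in $\Gamma$, and let $Y$ be the sum of these paths modulo 2. The symmetric difference of $Y$ and $F$ is even, so it splits into edge-disjoint cycles $C$. Consequently

$$d(H')\ge w(Y)=w(F)+\sum_C\bigl(w(C)-2w(C\cap F)\bigr).$$

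Since $w(F)\ge d(F)$, it is enough to show that every term of the sum is nonnegative.

Let $e=\{x,y\}$, with $x<y$, be an edge of $C$ whose layer $j$ is highest. A second edge of $C$ must span the gap between $x$ and $x+1$. It belongs to a lower layer and has an end strictly between $x$ and $y$. Points strictly between $x$ and $y$ have neighbors only in $[x,y]$. So $C$ consists of $e$ and a path from $x$ to $y$ in lower layers.

This path has length at least $(2q-j+1)R^j=w(e)+R^j$. Its edges in $F$ have total length at most $2qtR^{j-1}=R^j/2$. Hence $w(C)\ge2w(e)+R^j\ge2w(C\cap F)$. ∎

We now hide the edges of $T_0$ at random places in a longer tour.

THEOREM 3. *Let $q$ be an odd positive integer, let $t$ be a positive integer, and let $n\ge(4qt)^{8q}$. For every tour $T$ on $n$ cities and every set $N$ of at most $2^t$ tours, there is a metric instance in which no tour of $N$ is cheaper than $T$, although $c(T)\ge(q/7)\,\mathrm{OPT}>0$.*

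*Proof.* Put $D=7q^2R^q$ and $B=6mD$. Then $m(B+1)\le441q^2R^{3q}\le n$. Divide the cities, in their order along $T$, into $m$ consecutive *windows* $I_1,\dots,I_m$ with at least $B+1$ cities each. Indices are taken modulo $m$.

Inside each window choose one edge of $T$, uniformly and independently. The chosen edges cut $T$ into $m$ segments. Identify these, in order, with the cities along $T_0$. Let the cost be zero within a segment, and let it be the cost defined above between different segments. This instance is metric, $c(T)=c(T_0)$, and the optimal cost is unchanged.

Fix $T'\in N$. An edge of $T$ inside $I_i$ divides the window into an earlier part $I^-$ and a later part $I^+$. Call this edge *admissible* if

(i) no edge of $T'$ joins $I^-$ to $I^+$; and

(ii) at most $D$ edges of $T'$ go from $I^-$ to a city outside $I_{i-1}\cup I_i$, or from $I^+$ to a city outside $I_i\cup I_{i+1}$.

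Admissibility does not depend on the random choices.

Suppose that $c(T')<c(T)$. Then $T'$ has at most $D$ edges of positive cost, so every chosen edge satisfies (ii). Contract the segments in $T'$ and delete the loops. By Lemma 5, the resulting graph omits more than $t$ edges of $T_0$, and the corresponding chosen edges satisfy (i). Thus more than $t$ chosen edges are admissible.

Now suppose that $I_i$ has $a\ge2$ admissible edges. Between them lie $a-1$ nonempty intervals of cities. Some edge of $T'$ leaves each interval, and by (i) it leaves the window. Its other end cannot lie in both $I_{i-1}$ and $I_{i+1}$, so it is counted in (ii) for the first or the last admissible edge. Hence $a\le2D+1\le3D$.

The probability that $c(T')<c(T)$ is therefore at most $(3mD/B)^{t+1}=2^{-t-1}$. Summing over $N$ shows that some choice of edges gives the required instance. ∎

Take for $q$ an odd integer greater than $7\rho$. Theorem 3 then shows that a fixed neighborhood structure with constant guarantee $\rho$ must give every tour $2^{n^{\Omega(1/\rho)}}$ neighbors when $n$ is large.

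Exponential size alone is not sufficient. Our last result shows that the parameter $k$ in Theorem 2 must grow at least logarithmically. As in [5, 18], the instance comes from a graph without short cycles, but we must also control the order in which the tour meets the longer ones.

THEOREM 4. *For every $\rho\ge1$ there is a $\gamma>0$ such that, for all sufficiently large $n$, some metric instance on $n$ cities has a tour of cost at least $\rho\,\mathrm{OPT}>0$ that is locally optimal with respect to $W_k$, where $k=\lfloor\gamma\log n\rfloor$.*

*Proof.* Put

$$a=\lceil4\rho\rceil,\qquad s=\lfloor(\log n)/4\rfloor,\qquad p=\left\lfloor\frac{s}{a(a+1)}\right\rfloor.$$

For large $n$ we have $p\ge(\log n)/(10a^2)$. Fix an oriented tour $T$, and let $\pi$ be a uniformly random cyclic permutation of the cities. Form a graph $\Gamma$ from the edges of $T$, called *long* and given length $a$, and the edges $\{v,\pi(v)\}$, called *short* and given length 1.

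The steps of a walk in $\Gamma$ form a word in four letters: forward or backward along $T$ or along $\pi$. For $y\le s$ and large $n$, any $y$ prescribed values of $\pi$ occur with probability at most $(n-y)^{-y}\le2n^{-y}$.

*Choice of $\pi$.* A cycle with at most $s$ edges has some number $y\ge1$ of short edges. It is determined by its word and the $y$ cities at which its short steps arrive. So the expected number of such cycles is at most $2(4+\dots+4^s)\le3\sqrt n$.

If the edges used by a walk form a tree, call the components obtained by deleting the short edges of the tree its *runs*. Suppose that $p$ moments of such a walk are marked, and that at these moments it is in $p$ different runs. Let $Q'$ be the tour of the marked cities in order of time, and let $Q$ be their tour in the order of $T$. Call the marked walk *bad* if it has at most $s$ steps and $Q'\in W_{3k}(Q)$.

There are at most $3\cdot8^s\le3n$ marked words of length at most $s$. In a tree, two moments give the same vertex exactly when the steps between them cancel. So the word determines the shape of the tree and its runs. If the tree has $y$ short edges, it has $y+1$ runs, and the walk is determined by the position of one specified vertex in each run.

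By Lemma 1, a bad walk has at most $\binom np\,2p\,(768k)^p$ possible sequences of marked cities. The other runs have at most $n^{y+1-p}$ positions. Each placement of the tree prescribes $y$ values of $\pi$. The expected number of bad walks is therefore at most

$$12pn^2\,(768ek/p)^p.$$

Choose $\gamma$ so small that $768ek/p\le2^{-30a^2}$. The expectation is then at most $12p/n$. For large $n$ we can thus fix a $\pi$ with no bad walk and at most $9\sqrt n$ cycles of at most $s$ edges.

*The instance.* Delete a short edge from each of these cycles, and let $c$ be the shortest path distance in the remaining graph. This graph has no cycle with at most $s$ edges, so every edge of $T$ costs exactly $a$. The remaining short edges form $O(\sqrt n)$ paths, which can be connected by $O(\sqrt n)$ long edges. Hence $\mathrm{OPT}\le2\,\mathrm{MST}\le4n$ for large $n$, while $c(T)=an\ge4\rho n$.

*Local optimality.* Suppose that $T'\in W_k(T)$ is cheaper than $T$. The symmetric difference of the two tours splits into closed trails that alternate between *old* edges of $T$ and *new* edges of $T'$. In one of these trails the new edges have average cost less than $a$. Expand its new edges into shortest paths.

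This trail has more than $ap$ new edges. Otherwise the expanded closed walk would have at most $(a+1)ap\le s$ steps, and its edges would form a tree. Each old edge would then be traversed a second time, within the path of some new edge, and the new edges would have average cost at least $a$.

By averaging, some $ap$ consecutive new edges have total cost at most $a^2p$. The subtrail from the first to the last of them expands to a walk with at most $s$ steps, whose edges form a tree $Y$. Call one of these new edges *pure* if its path uses only short edges. A pure edge costs at least 1, and any other new edge costs at least $a+1$. So at least $p$ of the $ap$ edges are pure.

The pure edges form a forest even after the runs of $Y$ are contracted. For if some of them formed a cycle, the sum of their paths modulo 2, together with some long edges, would be an even subgraph of $Y$ and hence empty. The sum of their paths would then itself be empty. These edges would form a nonempty even subgraph of $T'$ with fewer than $n$ edges, which is impossible.

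We can therefore mark $p$ cities of the unexpanded subtrail that lie in different runs. Take an ordering of width at most $k$ for $T$ and $T'$, and restrict it to these cities. Skipping cities does not increase the number of edges leaving a set. So the restricted ordering has width at most $k$ for $Q$. It has width at most $2k+1\le3k$ for $Q'$, which arises from the subtrail by skipping cities and adding one closing edge. The marked walk is bad, a contradiction. ∎

Thus the least $k$ for which $W_k$ has a constant guarantee on metric instances lies between $\Omega(\log n)$ and $O(\log^4n)$. We do not know whether some other fixed neighborhood with a constant guarantee can be searched exactly in polynomial time. Nor do we know whether the constant 2 is the true ratio of $W_k$ relative to OPT. By Theorem 1, an inequality like (6) with $\rho\,\mathrm{OPT}$ in place of $(2+\epsilon)\mathrm{MST}$, for polylogarithmic $k$, would give a $(\rho+\epsilon)$-approximation in quasi-polynomial time. It would be of particular interest to decide whether $\rho$ can be taken appreciably below $3/2$.
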